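\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\es}{\epsilon_{\mathrm{score}}}
\newcommand{\ed}{\epsilon_{\mathrm{div}}}

\title{A Short Convergence Analysis for Score-Based Diffusion Models with Deterministic Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

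\begin{document}
\maketitle

\begin{abstract}
Deterministic samplers turn noise into data by discretizing the probability flow ODE with a learned score. Li, Di and Gu bounded the total variation error of a general deterministic sampler by five terms. By estimating these terms, they obtained convergence rates for the variance-preserving process with the exponential integrator (VP+EI) and for the variance-exploding process with DDIM (VE+DDIM). We give short, self-contained proofs of all three theorems, based on pulling the true density back through one step of the sampler. The five terms come from a single logarithmic derivative of this pull-back. The two rates come from viewing a step as a shift of the Gaussian noise, whose first-order effect is computed exactly by Tweedie's formulas. The argument needs no Lipschitz estimate for the true score, no tail bound and no truncation. It also removes the bounded support assumption and improves the iteration complexity of VP+EI from $\tilde O(LR^4d^2/\epsilon)$ to $\tilde O(L^2d/\epsilon)$, where $L$ is the Lipschitz constant of the learned score and $R$ is the radius of the support.
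\end{abstract}

\section{Introduction}
A score-based diffusion model \citep{ho2020,song2021sde} corrupts data with noise, learns the score of the corrupted law, and generates samples by undoing the corruption. The last stage can be carried out without fresh randomness, as in DDIM \citep{song2021ddim}. For such samplers an accurate score does not by itself give accuracy in total variation (TV), because a small but oscillating error can compress mass.

\citet{li2024unified} showed that, for a Lipschitz learned score, it is enough to control in addition the divergence of the error. Their main result has a general part and a quantitative part. The general part (their Theorem 5.3) bounds the TV error by five terms, for an arbitrary forward process and sampler. The quantitative part (their Theorems 6.5 and 6.9) gives rates for VP+EI and VE+DDIM. The proof differentiates the TV distance by following the moving set on which one density exceeds the other. It then needs space and time derivatives of the true score and of its divergence, weighted bounds on density ratios, and exponential moments. Later analyses are sharper or more direct, but those we know of either use exact scores or assume more about the derivatives of the learned score (Section~\ref{sec:related}). This leads us to ask:

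\smallskip
\noindent\emph{Can the general bound and both rates be proved by a direct computation, without a regularity theory for the true score?}
\smallskip

\noindent We show that they can. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We prove the five-term bound (Theorem~\ref{thm:general}) by differentiating one explicit function, the true density pulled back through the sampler. The density of the sampler's own iterates never appears.
\item We prove a one-step inequality for learned scores (Lemma~\ref{lem:step}). Its proof uses a change of variables in the noise, the inequality $1-e^{-u}\le u$, a bound on a log-determinant, and Tweedie's formulas. It takes less than a page and replaces the separate estimation of the five terms.
\item We deduce the rates for VP+EI and VE+DDIM (Theorems~\ref{thm:vp} and~\ref{thm:ve}) by checking scalar inequalities for their coefficients. The hypotheses are weaker than the original ones, the bounds are stronger, and the constants are explicit.
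\end{itemize}
Comparing densities one step at a time is an established method. The closest instances are due to \citet{zhou2026} and \citet{aghapour2026}, and Appendix~\ref{app:compare} separates what is borrowed from what is added. Apart from textbook facts, everything we use is proved below.

\medskip
\noindent\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|W\|_{L^2}=(\EE\|W\|^2)^{1/2}$. For a vector field $v$, the Jacobian is $\nabla v=(\partial_jv_i)_{ij}$ and the divergence is $\nabla\cdot v=\tr\nabla v$. Derivatives of Lipschitz maps are understood almost everywhere. The density of $N(0,I_d)$ is $\phi$. We set $\TV(U,W)=\sup_A\{\PP(U\in A)-\PP(W\in A)\}$, with the supremum over Borel sets. The symbol $\lesssim$ hides universal constants, and $\tilde O$ also hides logarithms.

\section{Related Work}\label{sec:related}
\textbf{Analysis in Continuous Time.}
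For stochastic samplers, Girsanov's theorem converts the $L^2$ score error into a sampling error \citep{chen2023sampling,benton2024}. For deterministic samplers, \citet{chen2023restoration} treated DDIM-type schemes with exact scores. \citet{huang2024} proved an $L^1$ stability estimate for transport equations by the method of characteristics, and applied it to learned scores with bounded first and second derivatives. \citet{li2024unified} obtained a similar estimate from the divergence theorem and built their framework on it.

\medskip
\noindent\textbf{Analysis in Discrete Time.}
\citet{li2024sharp} reached the rate $\tilde O(d/N)$ in $N$ steps by following density ratios along typical trajectories. \citet{liang2025} and \citet{tang2025} replaced $d$ by an intrinsic dimension. These works need no Lipschitz condition, but they require the whole Jacobian of the learned score to be accurate. \citet{zhou2026} analyzed flow matching from non-Gaussian sources with the exact velocity. They sum one-step errors and use lower bounds on a log-density ratio and a log-determinant whose first-order terms cancel. For a step of a stochastic sampler with the exact denoiser, \citet[Appendix C.2]{aghapour2026} bound a log-density ratio from below at every point by Jensen's inequality.

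\section{Problem Background}
\subsection{ODE-based Diffusion Models}
We work in the setting of \citet{li2024unified}. The forward process in $\RR^d$ is
\begin{align*}
\mathrm{d}X_t=f(t,X_t)\dd t+g(t)\dd W_t,\qquad X_0\sim q_0,
\end{align*}
and $q_t$ is the density of $X_t$ for $t>0$. Fix a horizon $T>1$ and an early stopping time $\delta\in(0,1)$. In reverse time, write
\begin{align*}
s_t=\nabla\log q_{T-t},\qquad \kappa_t=\tfrac12g(T-t)^2 .
\end{align*}
The true reverse process $Y_t$ starts from $q_T$ and follows the probability flow ODE, whose drift is $-f(T-t,\cdot)+\kappa_ts_t$. We use only the fact that $Y_t$ has density $q_{T-t}$.

Take a grid $0=t_0<\dots<t_N=T-\delta$ with steps $\eta_k=t_{k+1}-t_k$. A deterministic sampler consists of an initial law $\pi_d$ and maps $G_k:\RR^d\to\RR^d$:
\begin{align*}
\hat Y_0\sim\pi_d,\qquad \hat Y_{t_{k+1}}=G_k(\hat Y_{t_k}).
\end{align*}
The map $G_k$ is built from a learned score $\hat s_k=s_\theta(T-t_k,\cdot)$, whose error is $e_k=\hat s_k-s_{t_k}$. For the explicit rates the grid is required to satisfy, for some $\eta>0$,
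\begin{align}\label{eq:schedule}
\eta_k\le\eta\min\{1,T-t_{k+1}\}.
\end{align}

\subsection{Difficulties in Estimating the Discretization Error}
An analysis through the drift compares $\hat s_k$ at the start of a step with $s_t$ at a later time and a different point. This has two costs. One must know how $s_t$ and $\nabla\cdot s_t$ vary, which brings in the radius of the support and powers of $1/\delta$. One must also transfer the assumptions on $e_k$ from the law of $Y_{t_k}$ to a nearby law, which brings in density ratios and their tails. In our proof of the rates, the true score is evaluated only at $(t_k,Y_{t_k})$, so neither cost arises.

\section{Unified Analysis for General Samplers}
\subsection{Pulling Back the True Density}
The following lemma reduces every bound in this paper to a single step. It is a known device, used in essentially this form by \citet[Section 5]{zhou2026}; see also \citet{liang2025}. We prove it in Appendix~\ref{app:pull}.

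\begin{lemma}\label{lem:pull}
Suppose that each $G_k$ is injective and locally Lipschitz, and let
\begin{align*}
D_k=\sup_B\int_B\Big[q_{T-t_k}(z)-q_{T-t_{k+1}}\big(G_k(z)\big)\,|\det\nabla G_k(z)|\Big]\dd z ,
\end{align*}
where $B$ ranges over Borel sets. Then $\TV(\hat Y_{t_N},X_\delta)\le\TV(q_T,\pi_d)+\sum_{k=0}^{N-1}D_k$.
\end{lemma}

\subsection{Main Result for General Diffusion Processes}
As in \citet{li2024unified}, we interpolate the $k$-th step by invertible maps $F_t$, $t\in[t_k,t_{k+1}]$, with $F_{t_k}=\mathrm{id}$ and $F_{t_{k+1}}=G_k$. We spell out the qualitative smoothness that is implicit in their statement and proof. Each $F_t$ is a $C^1$ diffeomorphism of $\RR^d$, and $\partial_tF$, $\nabla F$ and $\nabla\partial_tF$ are jointly continuous. The functions $f$, $\nabla f$ and $g$ are continuous. On $[\delta,T]\times\RR^d$, the density $q$ is a positive classical solution of the Fokker--Planck equation
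\begin{align}\label{eq:fp}
\partial_tq_t=-\nabla\cdot(fq_t)+\tfrac12g^2\Delta q_t .
\end{align}

\begin{definition}
For $t\in[t_k,t_{k+1}]$, let $u_t(z)=\partial_tF_t(z)+f(T-t,F_t(z))$. The estimation-error and divergence-error operators of \citet{li2024unified} are
\begin{align*}
\Phi_k(t,z)=u_t(z)-\kappa_ts_{t_k}(z),\qquad \Psi_k(t,z)=\nabla u_t(z)-\kappa_t\nabla s_{t_k}(z).
\end{align*}
\end{definition}

\begin{theorem}[Theorem 5.3 of \citealp{li2024unified}]\label{thm:general}
In the setting above,
\begin{align*}
\TV(\hat Y_{t_N},X_\delta)\le\TV(q_T,\pi_d)+\sum_{k=0}^{N-1}\int_{t_k}^{t_{k+1}}\big[\mathrm{(I)}+\mathrm{(II)}+\mathrm{(III)}+\mathrm{(IV)}+\mathrm{(V)}\big]\dd t .
\end{align*}
Here, with $p_t$ the density of $F_t(Y_{t_k})$ and $z=F_t^{-1}(x)$,
\begin{align*}
\mathrm{(I)}&=\|\Phi_k(t,Y_{t_k})\|_{L^2}\Big(\int\|s_t\|^2\,\frac{q_{T-t}^2}{p_t}\dd x\Big)^{1/2}&&\text{(score estimation)},\\
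\mathrm{(II)}&=\|\tr\Psi_k(t,Y_{t_k})\|_{L^2}\Big(\int\frac{q_{T-t}^2}{p_t}\dd x\Big)^{1/2}&&\text{(divergence estimation)},\\
\mathrm{(III)}&=\kappa_t\int\big|\big(s_{t_k}(z)-s_t(x)\big)\cdot s_t(x)\big|\,q_{T-t}(x)\dd x&&\text{(score discretization)},\\
\mathrm{(IV)}&=\kappa_t\int\big|(\nabla\cdot s_{t_k})(z)-(\nabla\cdot s_t)(x)\big|\,q_{T-t}(x)\dd x&&\text{(divergence discretization)},\\
\mathrm{(V)}&=\sup_x\big|\tr\big[\nabla u_t(z)\big(\nabla F_t^{-1}(x)-I_d\big)\big]\big|&&\text{(bias)}.
\end{align*}
\end{theorem}

The five terms correspond to the five summands of the identity \eqref{eq:five} in Appendix~\ref{app:general}, where the theorem is proved.

\section{Application to VP and VE Samplers}\label{sec:apps}
For the explicit rates we return to Lemma~\ref{lem:pull} and bound $D_k$ directly, without interpolation. The data distribution is arbitrary, and the learned score satisfies three assumptions.

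\begin{assumption}[Score Estimation Error]\label{as:score}
$\sum_k\eta_k\,\EE\|e_k(Y_{t_k})\|^2\le\es^2$.
\end{assumption}

\begin{assumption}[Divergence Estimation Error]\label{as:div}
$\sum_k\eta_k\,\EE|\nabla\cdot e_k(Y_{t_k})|\le\ed$.
\end{assumption}

\begin{assumption}[Lipschitz Learned Score]\label{as:lip}
For some $L\ge1$, each $\hat s_k$ is Lipschitz with constant $K_k\le L/\min\{1,T-t_k\}$.
\end{assumption}

All three follow from the assumptions of \citet[Section 6]{li2024unified}. They measure the divergence error by the larger quantity $\|\nabla\cdot e_k(Y_{t_k})\|_{L^2}$ and require $K_k\le L$. They also assume that $\|X_0\|\le R$ and that $\hat s_k(0)$ is bounded, which we do not need.

The next lemma is our main tool. It describes a step that multiplies the signal by $a$ and changes the noise level from $\sigma$ to $\tau$.

\begin{lemma}\label{lem:step}
Let $X$ be any random vector in $\RR^d$, let $Z\sim N(0,I_d)$ be independent of $X$, and let $a,b,\sigma,\tau>0$. Denote by $q$ and $\tilde q$ the densities of $Y=X+\sigma Z$ and $aX+\tau Z$. Let $\hat s:\RR^d\to\RR^d$ be $K$-Lipschitz, and put $s=\nabla\log q$, $e=\hat s-s$ and
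\begin{align*}
G(y)=ay+b\,\hat s(y),\qquad \rho=\frac{a\sigma}{\tau}-1,\qquad\gamma=\frac{b}{\sigma\tau},\qquad\lambda=\rho+\gamma\sigma^2K .
\end{align*}
If $\gamma\le\rho\le\gamma+\rho^2$ and $\lambda\le1/2$, then $G$ is injective, and for every Borel set $B$,
\begin{align*}
\int_B\big[q-(\tilde q\circ G)\,|\det\nabla G|\big]\dd y\le\gamma\sigma^2\,\EE|\nabla\cdot e(Y)|+2\sqrt d\,\gamma\sigma\|e(Y)\|_{L^2}+7d\lambda^2 .
\end{align*}
\end{lemma}

The idea is that $G(Y)=aX+\tau(Z+V)$ with $V=\rho Z+\gamma\sigma\hat s(Y)$. Thus the step reaches its target except for a small shift of the noise. To first order, this shift changes the log-density by $Z\cdot V-\nabla_Z\cdot V$. When $\gamma=\rho$, the conditional mean of this quantity given $Y$ is exactly $-\gamma\sigma^2(\nabla\cdot e+s\cdot e)$, which is what Assumptions~\ref{as:score} and~\ref{as:div} control. The choice $\gamma=\rho$ is DDIM, and EI agrees with it up to a second-order error. The proof is in Appendix~\ref{app:step}.

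\subsection{VP+EI}
Let $f(t,x)=-x$, $g=\sqrt2$ and $\pi_d=N(0,I_d)$. The exponential integrator is
\begin{align*}
G_k(y)=\mathrm{e}^{\eta_k}y+(\mathrm{e}^{\eta_k}-1)\,\hat s_k(y).
\end{align*}
The next two results are proved in Appendix~\ref{app:vp}.

\begin{theorem}\label{thm:vp}
Let Assumptions~\ref{as:score}--\ref{as:lip} hold, and let the grid satisfy \eqref{eq:schedule} with $\eta\le1/(8L)$. Then VP+EI satisfies
\begin{align}\label{eq:rate}
\TV(\hat Y_{t_N},X_\delta)\le\TV(q_T,\pi_d)+2\ed+4\sqrt{d\eta N}\,\es+112\,\eta^2NL^2d .
\end{align}
\end{theorem}

\begin{corollary}\label{cor:vp}
Suppose that $\EE\|X_0\|^2\le m$ with $m\ge d$. For $\epsilon\in(0,1)$, take $T=1+\log(\sqrt m/\epsilon)$ and $S=T+\log(1/\delta)$. There is a grid with
\begin{align*}
N\le16L^2dS^2/\epsilon=\tilde O(L^2d/\epsilon)
\end{align*}
steps on which Assumptions~\ref{as:score}--\ref{as:lip} imply $\TV(\hat Y_{t_N},X_\delta)\lesssim\epsilon+\ed+\sqrt{dS}\,\es$.
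\end{corollary}

\begin{remark}
Theorem 6.5 of \citet{li2024unified} has the same first three terms as \eqref{eq:rate}, up to universal constants. Its last term is
\begin{align*}
\eta^2N\big[LR^4(d^2+\delta^{-2})+L^2d+R^5/\delta\big],
\end{align*}
and its step size condition includes $\eta\le1/(12L^2d^2)$, which implies ours. Theorem~\ref{thm:vp} therefore contains it, and shows that only the summand $L^2d$ is needed.
\end{remark}

\subsection{VE+DDIM}
Let $f=0$, $g=1$ and $\pi_d=N(0,TI_d)$. The DDIM step is
\begin{align*}
G_k(y)=y+\eta_k\,l\big(1-\sqrt{1-1/l}\big)\hat s_k(y),\qquad l=(T-t_k)/\eta_k .
\end{align*}
The next two results are proved in Appendix~\ref{app:ve}.

\begin{theorem}\label{thm:ve}
Let Assumptions~\ref{as:score}--\ref{as:lip} hold, and let the grid satisfy \eqref{eq:schedule} with $\eta\le1/(8L)$. Then VE+DDIM also satisfies \eqref{eq:rate}.
\end{theorem}

\begin{corollary}\label{cor:ve}
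Suppose that $\EE\|X_0\|^2\le m$ with $m\ge d$. For $\epsilon\in(0,1)$, take $T=m/\epsilon^2$ and $S=T+\log(1/\delta)$. There is a grid with $N\le16L^2dS^2/\epsilon=\tilde O(L^2dm^2/\epsilon^5)$ steps on which Assumptions~\ref{as:score}--\ref{as:lip} imply $\TV(\hat Y_{t_N},X_\delta)\lesssim\epsilon+\ed+\sqrt{dS}\,\es$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:ve} contains Theorem 6.9 of \citet{li2024unified}, whose last term is $\eta^2N[LR^4d^2+L^2d+LR^4/\delta^2]$ and whose hypotheses include $\eta\le1/(12L^2Td^2)$. Their corollaries use $m=d$ and assume that $L\le R^4d$. In that regime, Corollaries~\ref{cor:vp} and~\ref{cor:ve} give step counts no larger than their $\tilde O(LR^4d^2/\epsilon)$ and $\tilde O(LR^4d^4/\epsilon^5)$.
\end{remark}

\section{Conclusion}
The convergence theorems of \citet{li2024unified} for discrete-time samplers all follow from the pull-back of the true density through one step. Differentiating the pull-back gives the general bound. Writing it in the noise variable gives the two rates, with a discretization error that is linear in the dimension and does not depend on the data distribution.

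\medskip
\noindent\textbf{Limitation and Future Work.}
We keep the global Lipschitz assumption on the learned score, which gives injectivity and bounds the remainder of the log-determinant. Our results therefore do not contain those of \citet{li2024sharp}, \citet{liang2025} or \citet{tang2025}. We have not determined whether the factor $L^2$ is necessary when only the score and its divergence are accurate. Lemma~\ref{lem:step} is designed for first-order schemes and does not capture the gain of higher-order solvers.

\appendix

\section{Comparison with Earlier Proofs}\label{app:compare}
\textbf{The general bound.} \citet{li2024unified} convert the interpolated sampler into an ODE and write a continuity equation for its density. They then apply the Reynolds transport theorem, and the divergence theorem twice, on the set where this density exceeds the true one. The method of characteristics of \citet{huang2024} avoids that set, and it is the closest precedent for Appendix~\ref{app:general}. Our simplification is that the characteristics are already given: they are the maps $F_t$. Hence we need neither an ODE for the sampler nor a stability theorem for transport equations, and the chain rule produces the five terms directly.

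\medskip
\noindent\textbf{The rates.} Most of the saving is here. In \citet{li2024unified}, the rates rest on the general bound and on their Appendices F--K. These contain five pointwise estimates on the true score and its derivatives, density ratio bounds, exponential moments and a truncation argument, with separate treatments of VP and VE. Lemma~\ref{lem:step} replaces all of this. The only inequality it uses about the true score is $\EE\|\sigma s(Y)\|^2\le d$.

The plan of bounding a one-step log-density ratio from below, with a cancellation against the Jacobian determinant, is not ours. \citet{li2024sharp} and \citet{tang2025} use this cancellation on typical sets, under assumptions on the full Jacobian error. \citet{zhou2026} and \citet{aghapour2026} prove the one-step bounds described in Section~\ref{sec:related} for an exact velocity or denoiser. The change of variables \eqref{eq:ramer} is the finite-dimensional case of the formula of \citet{ramer1974}. What we add is to apply it to the learned step itself and to condition on $Y$ afterwards. The score error then enters through the exact identity \eqref{eq:stein}. We never compare the learned step with an exact-score step, which is why we need no exceptional set, no bound on the Hessian of $\log q$, and no Jacobian error beyond its trace.

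\section{Proof of Lemma~\ref{lem:pull}}\label{app:pull}
\begin{proof}
Let $A$ be a Borel set and $B=G_k^{-1}(A)$. Since $G_k(B)\subseteq A$, the definition of TV and the change of variables formula (Theorem~\ref{thm:area}) give
\begin{align*}
\PP(\hat Y_{t_{k+1}}\in A)&=\PP(\hat Y_{t_k}\in B)\le\TV(\hat Y_{t_k},Y_{t_k})+\int_Bq_{T-t_k}\dd z,\\
\PP(Y_{t_{k+1}}\in A)&\ge\int_B(q_{T-t_{k+1}}\circ G_k)\,|\det\nabla G_k|\dd z .
\end{align*}
Subtracting and taking the supremum over $A$ yields $\TV(\hat Y_{t_{k+1}},Y_{t_{k+1}})\le\TV(\hat Y_{t_k},Y_{t_k})+D_k$. Sum over $k$, and recall that $Y_{t_N}$ has the law of $X_\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
\begin{proof}
Fix $k$ and let $r_t(z)=q_{T-t}(F_t(z))\,|\det\nabla F_t(z)|$. The integrand in $D_k$ is $r_{t_k}-r_{t_{k+1}}$, so by the fundamental theorem of calculus and Tonelli's theorem,
\begin{align}\label{eq:ftc}
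D_k\le\int_{t_k}^{t_{k+1}}\!\!\int|\partial_t\log r_t(z)|\,r_t(z)\dd z\dd t .
\end{align}
Write $x=F_t(z)$, $J=(\nabla F_t(z))^{-1}=\nabla F_t^{-1}(x)$ and $f=f(T-t,\cdot)$. Equation \eqref{eq:fp} and Jacobi's formula read
\begin{align*}
\partial_t\log q_{T-t}=\nabla\cdot f+f\cdot s_t-\kappa_t\big(\nabla\cdot s_t+\|s_t\|^2\big),\qquad
\partial_t\log|\det\nabla F_t|=\tr\big[(\nabla\partial_tF_t)J\big].
\end{align*}
Since $\nabla u_t(z)J=(\nabla\partial_tF_t)(z)J+\nabla f(x)$, the chain rule gives
\begin{align}
\partial_t\log r_t(z)&=\big(u_t(z)-\kappa_ts_t(x)\big)\cdot s_t(x)+\tr[\nabla u_t(z)J]-\kappa_t(\nabla\cdot s_t)(x)\notag\\
&=\Phi_k(t,z)\cdot s_t(x)+\tr\Psi_k(t,z)+\kappa_t\big(s_{t_k}(z)-s_t(x)\big)\cdot s_t(x)\notag\\
&\qquad+\kappa_t\big((\nabla\cdot s_{t_k})(z)-(\nabla\cdot s_t)(x)\big)+\tr\big[\nabla u_t(z)(J-I_d)\big].\label{eq:five}
\end{align}
Insert \eqref{eq:five} into \eqref{eq:ftc}, apply the triangle inequality, and use $r_t(z)\dd z=q_{T-t}(x)\dd x$. The last three summands contribute at most (III), (IV) and (V). For the first two, write $q_{T-t}=\sqrt{p_t}\cdot(q_{T-t}/\sqrt{p_t})$ and apply the Cauchy--Schwarz inequality. This gives (I) and (II), because $z$ has the law of $Y_{t_k}$ when $x$ has density $p_t$. Lemma~\ref{lem:pull} finishes the proof.
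\end{proof}

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
\begin{proof}
The map $G$ is injective because $bK/a=\gamma\sigma^2K/(1+\rho)\le1/2$. Put $\xi=\gamma\sigma\|e(Y)\|_{L^2}$. The integral to be bounded is at most $1$, so we may assume that $\xi\le1$.

\medskip
\noindent\textbf{Shifting the Noise.} Let $V=\rho Z+\gamma\sigma\hat s(Y)$ and $M=\rho I_d+\gamma\sigma^2\nabla\hat s(Y)$. By the definitions of $\rho$, $\gamma$ and $\lambda$,
\begin{align*}
G(Y)=aX+\tau(Z+V),\qquad\nabla G(Y)=\frac\tau\sigma(I_d+M),\qquad\|M\|\le\lambda .
\end{align*}
Use $\tilde q(x)=\EE[\tau^{-d}\phi((x-aX)/\tau)]$ and, for fixed $X$, substitute $y=X+\sigma z$. The powers of $\sigma$ and $\tau$ cancel, and we obtain
\begin{align}\label{eq:ramer}
\int_B(\tilde q\circ G)\,|\det\nabla G|\dd y=\EE\Big[\mathbf 1_B(Y)\,\frac{\phi(Z+V)}{\phi(Z)}\,|\det(I_d+M)|\Big]=\EE\big[\mathbf 1_B(Y)\,\mathrm{e}^{-\Lambda}\big],
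\end{align}
where $\Lambda=Z\cdot V+\frac12\|V\|^2-\log|\det(I_d+M)|$. Lemma~\ref{lem:tweedie} gives $\|\sigma s(Y)\|_{L^2}\le\sqrt d$. As $\gamma\le\rho$, it follows that $\|V\|_{L^2}\le2\rho\sqrt d+\xi$; in particular, $\Lambda$ is integrable. By $1-\mathrm{e}^{-\Lambda}\le\Lambda$ and Lemma~\ref{lem:det},
\begin{align}\label{eq:linear}
\int_B\big[q-(\tilde q\circ G)\,|\det\nabla G|\big]\dd y\le\EE\big[\mathbf 1_B(Y)(Z\cdot V-\tr M)\big]+\tfrac12\EE\|V\|^2+d\lambda^2 .
\end{align}

\noindent\textbf{Conditioning on $Y$.} We have $Z\cdot V-\tr M=\rho(\|Z\|^2-d)+\gamma\sigma Z\cdot\hat s-\gamma\sigma^2\nabla\cdot\hat s$, with all fields evaluated at $Y$. The two identities of Lemma~\ref{lem:tweedie}, applied in turn, and $\hat s=s+e$ give
\begin{align}
\EE[Z\cdot V-\tr M\mid Y]&=\rho\,\EE[\|Z\|^2-d\mid Y]-\gamma\sigma^2(\nabla\cdot\hat s+s\cdot\hat s)\notag\\
&=(\rho-\gamma)\,\EE[\|Z\|^2-d\mid Y]-\gamma\sigma^2(\nabla\cdot e+s\cdot e).\label{eq:stein}
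\end{align}

\noindent\textbf{Collecting the Terms.} Since $0\le\rho-\gamma\le\rho^2$ and $\|Z\|^2$ has mean $d$ and variance $2d$, \eqref{eq:stein} and the Cauchy--Schwarz inequality bound the first term on the right of \eqref{eq:linear} by
\begin{align*}
\sqrt{2d}\,\rho^2+\gamma\sigma^2\,\EE|\nabla\cdot e(Y)|+\sqrt d\,\xi .
\end{align*}
The second term is at most $4d\rho^2+\xi^2\le4d\rho^2+\sqrt d\,\xi$. The lemma follows from $\rho\le\lambda$ and $\sqrt{2d}+4d+d\le7d$.
\end{proof}

\section{Analysis of VP+EI}\label{app:vp}
\subsection{Proof of Theorem~\ref{thm:vp}}
\begin{proof}
The $k$-th step has the form of Lemma~\ref{lem:step}, with $q=q_{T-t_k}$, $\tilde q=q_{T-t_{k+1}}$, $\hat s=\hat s_k$ and
\begin{align*}
X=\mathrm{e}^{-(T-t_k)}X_0,\quad a=\mathrm{e}^{\eta_k},\quad b=a-1,\quad\sigma^2=1-\mathrm{e}^{-2(T-t_k)},\quad\tau^2=1-\mathrm{e}^{-2(T-t_{k+1})}.
\end{align*}

\noindent\textbf{Checking the Coefficients.} We claim that
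\begin{align}\label{eq:coeff}
\gamma\le\rho\le\gamma+\rho^2,\qquad\rho\le2\eta,\qquad\gamma\sigma^2\le2\eta_k .
\end{align}
From $a^2\sigma^2-\tau^2=a^2-1$ we get $\rho=\frac b\tau\cdot\frac{a+1}{a\sigma+\tau}$. Since $1\le\sigma/\tau\le1+\rho$, this gives
\begin{align*}
\gamma\le\rho\le\frac b{\tau^2}=\gamma\,\frac\sigma\tau\le\gamma(1+\rho)\le\gamma+\rho^2 .
\end{align*}
Next, $b\le\frac32\eta_k$ because $\eta_k\le\frac18$, and $\tau^2\ge\frac34\min\{1,T-t_{k+1}\}$ because $u\mapsto1-\mathrm{e}^{-2u}$ is concave and increasing. Hence \eqref{eq:schedule} gives $\rho\le b/\tau^2\le2\eta\le\frac14$, and then $\gamma\sigma^2=b\sigma/\tau\le\frac32\cdot\frac54\eta_k\le2\eta_k$. This proves \eqref{eq:coeff}.

\medskip
\noindent\textbf{Summing over the Steps.} Assumption~\ref{as:lip} and \eqref{eq:schedule} give $\eta_kK_k\le\eta L$. By \eqref{eq:coeff}, we have $\lambda\le4\eta L\le\frac12$ and $(\gamma\sigma)^2=\gamma\cdot\gamma\sigma^2\le4\eta\eta_k$. Lemma~\ref{lem:step} now shows that $G_k$ is injective and that
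\begin{align*}
D_k\le2\eta_k\,\EE|\nabla\cdot e_k(Y_{t_k})|+4\sqrt{d\eta\eta_k}\,\|e_k(Y_{t_k})\|_{L^2}+112\,\eta^2L^2d .
\end{align*}
By the Cauchy--Schwarz inequality and Assumption~\ref{as:score}, $\sum_k\sqrt{\eta_k}\,\|e_k(Y_{t_k})\|_{L^2}\le\sqrt N\,\es$. Lemma~\ref{lem:pull} and Assumption~\ref{as:div} then give \eqref{eq:rate}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:vp}}
\begin{proof}
Set $\eta=\epsilon/(8L^2dS)\le1/(8L)$. We use the two-stage grid of \citet{benton2024}. It has $\lceil(T-1)/\eta\rceil$ equal steps on $[0,T-1]$, followed by $\lceil\log(1/\delta)/\log(1+\eta)\rceil$ steps along which $T-t_k$ decreases geometrically from $1$ to $\delta$. This grid satisfies \eqref{eq:schedule} and $N\le2S/\eta$. The last three terms of \eqref{eq:rate} therefore sum to at most $2\ed+6\sqrt{dS}\,\es+28\epsilon$.

For the first term, put $v=\mathrm{e}^{-2T}\le\frac12$. Convexity of the Kullback--Leibler divergence and its formula for Gaussians give
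\begin{align*}
\mathrm{KL}(q_T\|\pi_d)\le\tfrac12\big[vm+d\big(-v-\log(1-v)\big)\big]\le vm .
\end{align*}
By Pinsker's inequality, $\TV(q_T,\pi_d)\le\sqrt m\,\mathrm{e}^{-T}\le\epsilon$.
\end{proof}

\section{Analysis of VE+DDIM}\label{app:ve}
\subsection{Proof of Theorem~\ref{thm:ve}}
\begin{proof}
In Lemma~\ref{lem:step}, take $X=X_0$, $a=1$, $\sigma^2=T-t_k$ and $\tau^2=T-t_{k+1}$. As $\eta_kl=\sigma^2$ and $\sqrt{1-1/l}=\tau/\sigma$, the DDIM coefficient is $b=\sigma(\sigma-\tau)$. By \eqref{eq:schedule},
\begin{align*}
\gamma=\rho=\sqrt{1+\eta_k/\tau^2}-1\le\frac{\eta_k}{2\tau^2}\le\frac\eta2,\qquad\gamma\sigma^2\le\frac{\eta_k\sigma^2}{2\tau^2}\le\frac{1+\eta}2\,\eta_k .
\end{align*}
Thus \eqref{eq:coeff} holds, and the summation in the proof of Theorem~\ref{thm:vp} applies unchanged.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ve}}
\begin{proof}
Choose $\eta$ and the grid as in the proof of Corollary~\ref{cor:vp}, and apply Theorem~\ref{thm:ve}. Convexity now gives $\mathrm{KL}(q_T\|\pi_d)\le m/(2T)$, so $\TV(q_T,\pi_d)\le\epsilon$ by Pinsker's inequality.
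\end{proof}

\section{Auxiliary Lemmas}
The three facts below are classical.

\begin{theorem}[Change of variables; Chapter 3 of \citealp{evans1992}]\label{thm:area}
A locally Lipschitz map $G:\RR^d\to\RR^d$ is differentiable almost everywhere. If it is injective, then $\int_{G(B)}h\dd x=\int_B(h\circ G)\,|\det\nabla G|\dd z$ for every Borel set $B$ and every Borel function $h\ge0$.
\end{theorem}

\begin{lemma}[Tweedie's formulas; see \citealp{efron2011}]\label{lem:tweedie}
Let $Y=X+\sigma Z$, where $\sigma>0$ and $Z\sim N(0,I_d)$ is independent of $X$. Let $q$ be the density of $Y$ and $s=\nabla\log q$. Then
\begin{align*}
\EE[Z\mid Y]=-\sigma s(Y),\qquad\EE[\|Z\|^2-d\mid Y]=\sigma^2\big(\nabla\cdot s+\|s\|^2\big)(Y).
\end{align*}
In particular, $\EE\|\sigma s(Y)\|^2\le d$.
\end{lemma}
\begin{proof}
The derivatives of $\phi$ are bounded, so $q(y)=\EE[\sigma^{-d}\phi((y-X)/\sigma)]$ can be differentiated under the expectation. Since $\nabla\phi(z)=-z\phi(z)$ and $\Delta\phi(z)=(\|z\|^2-d)\phi(z)$, Bayes' rule identifies the two conditional means with $-\sigma\nabla q/q$ and $\sigma^2\Delta q/q$. Moreover, $\Delta q/q=\nabla\cdot s+\|s\|^2$. The last claim follows from the first identity by Jensen's inequality.
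\end{proof}

\begin{lemma}\label{lem:det}
If $M\in\RR^{d\times d}$ and $\|M\|\le\lambda\le1/2$, then $\big|\log|\det(I_d+M)|-\tr M\big|\le d\lambda^2$.
\end{lemma}
\begin{proof}
Each complex eigenvalue $\mu$ of $M$ has $|\mu|\le\lambda\le1/2$, so the power series of the logarithm gives $|\log(1+\mu)-\mu|\le|\mu|^2\le\lambda^2$. Take real parts and sum over the $d$ eigenvalues.
\end{proof}

\end{document}
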